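\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Df}{\mathfrak D}
\newcommand{\Kf}{\mathfrak K}
\newcommand{\pf}{\mathfrak p}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}

\begin{document}

\title{Trading with Small Price Impact when Prices Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
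\maketitle

\begin{abstract}
We study utility maximization with linear price impact of size $\lambda$ in a Markovian jump-diffusion market with several assets. Positions are either unrestricted, or long-only and unlevered. We assume that the frictionless problem has a classical solution with a nondegenerate interior optimizer, and that the loss obeys an a priori bound, which we derive from explicit growth conditions. We then find the exact coefficient of $\sqrt\lambda$ in the value function, for any continuous nonnegative terminal penalty of that order, and identify the asymptotically optimal trading rate. This extends the expansion that Moreau, Muhle-Karbe and Soner proved for diffusions. With jumps, the coefficient is in general not quadratic in the frictionless strategy, and the optimal rate is not linear in the displacement from it. The lower bound for the loss holds without the a priori bound.
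\end{abstract}

\section{Introduction}

An investor whose orders move prices cannot hold her frictionless optimal portfolio $\theta^0$ at all times. Moreau, Muhle-Karbe and Soner \cite{MMS} determined what this costs when price impact is linear and of small size $\lambda$. For Markovian diffusions and general utilities, and under regularity, boundedness and comparison assumptions, they showed that the leading-order loss is $\sqrt\lambda$ times a weighted quadratic variation of $\theta^0$. The corresponding policy trades at a rate proportional to the displacement from $\theta^0$.

Later work has added transient impact \cite{EM}, nonlinear impact \cite{CHM,BCE} and non-Markovian dynamics \cite{CHM}. To our knowledge, all such expansions for portfolio choice require continuous prices. Jumps have been allowed in quadratic tracking problems \cite{BSV,NV} and in the liquidation of a single order \cite{LX}. Section~\ref{sec:lit} discusses these results.

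The present paper extends the expansion of \cite{MMS} to prices and factors with jumps, where the answer takes a new form. Consider one risky asset. Let $g_t(\vt)\ge0$ be the rate at which frictionless indirect utility is lost by holding $\vt$ shares instead of $\theta^0_t$. Let $\lambda A_t$ be the impact coefficient times marginal utility. Under the assumptions listed below, the asymptotically optimal trading rate is
\begin{equation}\label{eq:introrate}
\dot\theta_t=\sgn(\theta^0_t-\theta_t)\sqrt{\frac{g_t(\theta_t)}{\lambda A_t}}.
\end{equation}
Set $\varpi_t(\vt)=2\sqrt{A_t}\,\big|\int_{\theta^0_t}^\vt\sqrt{g_t}\,\big|$, and suppose that the final position is charged $\sqrt\lambda\,\pf(\theta_T)$. Up to $o(\sqrt\lambda)$, the utility loss is then $\sqrt\lambda$ times
\begin{equation}\label{eq:introloss}
\varpi_0(\theta_0)+\E\bigg[\int_0^T\tfrac12\varpi_t''(\theta^0_t)\,d\langle\theta^{0,c}\rangle_t+\sum_{0<t\le T}\varpi_t(\theta^0_{t-})+\min_\vt\,(\varpi_T+\pf)(\vt)\bigg].
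\end{equation}
Without jumps, $g_t$ is a parabola, and the formulas of \cite{MMS} reappear. A jump, however, displaces the portfolio by an amount of order one. The investor needs a time of order $\sqrt\lambda$ to return, and meanwhile she is exposed to further jumps. The whole function $g_t$ therefore enters at the leading order. Replacing it by its quadratic approximation can overstate the loss by an arbitrarily large factor (Section~\ref{sec:closed}).

Our main result, Theorem~\ref{thm:main}, proves the version of \eqref{eq:introloss} for several assets. It requires a classical frictionless solution whose optimizer is nondegenerate and interior, together with an a priori bound on the loss. Section~\ref{sec:suff} derives this bound from growth conditions on the data and on the frictionless solution. The results go beyond \cite{MMS} in four respects.
\begin{enumerate}
\item Prices and factors may jump, with finite or infinite activity. No diffusion part is needed.
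\item Long-only, unlevered portfolios are covered. This gives the expansion for power utility in exponential L\'evy models with exponential moments and an interior Merton portfolio.
\item The terminal penalty $\pf$ is any continuous nonnegative function. In \cite{MMS} it is one particular quadratic form.
\item The lower bound on the loss needs only the assumption on the frictionless problem. Its proof also shows that every policy attaining the bound must trade at the rate \eqref{eq:introrate}, in the sense of Theorem~\ref{thm:policy}.
\end{enumerate}

The proof keeps the corrector equations of \cite{ST,MMS} and the idea of perturbed test functions \cite{Evans}, but it uses martingale arguments instead of viscosity solutions. The Eikonal equation that describes the initial position in \cite{MMS} now governs the whole loss. Its solution is no longer explicit, so we study it by convex analysis and approximate it by smooth functions with small \emph{relative} error.

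Sections~\ref{sec:model} and~\ref{sec:dp} introduce the model and the correctors. The main results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:lit}, and proved in Section~\ref{sec:proof}. Sufficient conditions and examples follow in Sections~\ref{sec:suff} and~\ref{sec:ex}.

\paragraph{Notation}
For a positive definite matrix $A$, we write $|q|_A^2=q^\top Aq$. The symbols $D,D^2$ denote derivatives in prices, factors and wealth, and $D_\vt$ is the gradient in the position. Positive constants $c,C$ may change from line to line and never depend on $\lambda$. The first exit time of the state from a set $B$ is $\tau_B$, with $\tau_B=\infty$ if there is no exit up to time $T$.

\section{Model}\label{sec:model}

\subsection{Unaffected Prices}

Let $W$ be a multidimensional Brownian motion and $\tilde N$ an independent compensated Poisson random measure with intensity $dr\,\nu(de)$. Here $\nu$ is $\sigma$-finite on a standard Borel space $E$. We use the augmented filtration that they generate. The safe asset has price one. The $d$ risky prices $S$ and $m$ factors $Y$ form a process $Z=(S,Y)$ in an open set $O\subset\R^{d+m}$, with
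\[
dZ_r=\mu(r,Z_r)\,dr+\sigma(r,Z_r)\,dW_r+\int_E\gamma(r,Z_{r-},e)\,\tilde N(dr,de).
\]
The coefficients are measurable and continuous in $(t,z)$, and $z+\gamma(t,z,e)\in O$. On each compact subset of $[0,T]\times O$, the maps $\mu$ and $\sigma$ are Lipschitz in $z$, and both $|\gamma(\cdot,e)|$ and the Lipschitz constant of $\gamma(\cdot,e)$ in $z$ are dominated by a function in $L^2(\nu)$. We assume that $Z$ and its left limits remain in $O$ up to time $T$. The first $d$ rows of the coefficients are denoted by $\mu_S,\sigma_S,\gamma_S$.

\subsection{Linear Price Impact}

A control is a progressively measurable, pathwise square-integrable trading rate $\dot\theta$. As in \cite{MMS}, the position and the paper wealth follow
\begin{equation}\label{eq:wealth}
d\theta_r=\dot\theta_r\,dr,\qquad dX_r=\theta_r\cdot dS_r-\lambda\,\dot\theta_r^\top\Lambda(\zeta_r)\dot\theta_r\,dr,\qquad \zeta_r:=(r,Z_r,X_r).
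\end{equation}
The variable $\zeta=(t,z,x)$, with $z=(s,y)$, ranges over $\Df=[0,T]\times O\times I$. The function $\Lambda\in C^{1,2}(\Df)$ takes symmetric positive definite values. We treat two choices of the wealth interval $I$ and of the set $\Cc(\zeta)$ of feasible positions.
\begin{itemize}
\item[(R)] \emph{Unrestricted positions:} $I=\R$ and $\Cc(\zeta)=\R^d$.
\item[(L)] \emph{No short sales and no borrowing:} $O\subset(0,\infty)^d\times\R^m$, $I=(0,\infty)$, and
\[
\Cc(\zeta)=\{\vt:\ell_j(\zeta,\vt)\ge0,\ 0\le j\le d\},\qquad \ell_0=x-s\cdot\vt,\qquad \ell_j=\vt^j\ \ (j\ge1).
\]
\end{itemize}
The state space is $\Kf=\{(\zeta,\vt):\zeta\in\Df,\ \vt\in\Cc(\zeta)\}$. Price moves do not change the $\ell_j$, so a jump never takes the state out of $\Kf$.

\subsection{Preferences and Liquidation}

Let $U:I\to\R$ be increasing and concave. In the frictionless problem the investor maximizes $\E[U(X_T)]$ over predictable feasible positions, with $dX=\theta\cdot dS$. We denote its value function by $v^0$. Only the properties of $v^0$ listed in (A1) below are used.

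Let $\pf\ge0$ be a continuous function on $\Kf\cap\{t=T\}$. With price impact, the value function is
\[
v^\lambda(\zeta,\vt)=\sup_{\dot\theta}\E\big[U(X_T)-\sqrt\lambda\,\pf(\zeta_T,\theta_T)\big].
\]
The supremum runs over \emph{admissible} controls. For these, the state and its left limits stay in $\Kf$, both $U(X_T)$ and $\pf(\zeta_T,\theta_T)$ are integrable, and
\begin{equation}\label{eq:adm}
\E[U(X_T)\mid\mathcal F_r]\le v^0(\zeta_r),\qquad t\le r\le T.
\end{equation}
Condition \eqref{eq:adm} excludes doubling strategies: at no time may the control beat the frictionless optimum. Remark~\ref{rem:adm} gives cases in which it is automatic. The normalized loss of a control and its infimum are
\[
L^\lambda=\frac{v^0(\zeta)-\E[U(X_T)]}{\sqrt\lambda}+\E[\pf(\zeta_T,\theta_T)],\qquad
\bar u^\lambda(\zeta,\vt)=\frac{v^0(\zeta)-v^\lambda(\zeta,\vt)}{\sqrt\lambda}.
\]

\section{Dynamic Programming and Corrector Equations}\label{sec:dp}

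From now on, write $\eps=\sqrt\lambda$ and $q=\eps\dot\theta$.

\subsection{The Generator}

Let $\mu_\vt,\sigma_\vt,\gamma_\vt$ be obtained from $\mu,\sigma,\gamma$ by appending the rows $\vt^\top\mu_S$, $\vt^\top\sigma_S$, $\vt^\top\gamma_S$. For a function $\varphi(\zeta,\vt)$, set
\[
\Lc\varphi=\partial_t\varphi+\mu_\vt\cdot D\varphi+\tfrac12\Tr[\sigma_\vt\sigma_\vt^\top D^2\varphi]+\int_E\big(\varphi(\zeta+\gamma_\vt,\vt)-\varphi-\gamma_\vt\cdot D\varphi\big)\,d\nu,
\]
where $\gamma_\vt$ is added to the components $(z,x)$. We call $\varphi$ \emph{regular} if it is $C^1$ in $(t,\vt)$ and $C^2$ in $(z,x)$, and if the last integrand is dominated in $L^1(\nu)$ on each compact subset of $\Kf$. Then $\Lc\varphi$ is continuous on $\Kf$, and It\^o's formula shows that
\begin{equation}\label{eq:ito}
M^\varphi=\varphi(\zeta_\cdot,\theta_\cdot)-\int_t^\cdot\big(\Lc\varphi+\eps^{-1}q\cdot D_\vt\varphi-q^\top\Lambda q\,\partial_x\varphi\big)\,dr
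\end{equation}
is a local martingale. Stop it when the state leaves a compact subset of $\Kf$. It is then the sum of a martingale with a bounded rate of predictable quadratic variation and a compensated jump integral whose integrand is dominated in $L^1(\nu)$. Hence it is a martingale, and its increments over intervals of length $h$ are $O(\sqrt h)$ in $L^1$, uniformly in the control.

\subsection{The Frictionless Case}

Suppose that $v^0$ is regular and concave in $x$, with $\partial_xv^0>0$. Define
\[
g(\zeta,\vt)=-\Lc v^0(\zeta,\vt),\qquad A(\zeta)=\partial_xv^0(\zeta)\Lambda(\zeta).
\]
The function $g$ is continuous, and it is convex in $\vt$. The frictionless dynamic programming equation, with optimizer $\theta^0$, says that
\begin{equation}\label{eq:dpe}
g\ge0\ \text{ on }\Kf,\qquad g(\zeta,\theta^0(\zeta))=0,\qquad v^0(T,z,x)=U(x).
\end{equation}
Throughout, $\xi=\vt-\theta^0(\zeta)$ is the displacement from the target. We call $\theta^0$ \emph{nondegenerate} if there is a continuous, symmetric positive definite $\Sigma$ such that
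\begin{equation}\label{eq:nondeg}
g(\zeta,\vt)=\xi^\top\Sigma(\zeta)\xi+o(|\xi|^2)\quad\text{as }\xi\to0,\text{ locally uniformly in }\zeta.
\end{equation}
When one may differentiate under the integral sign,
\[
-2\Sigma=\partial_{xx}v^0\,\sigma_S\sigma_S^\top+\int_E\partial_{xx}v^0(\zeta+\gamma_{\theta^0})\,\gamma_S\gamma_S^\top\,d\nu .
\]

\subsection{The Loss as a Running Cost}

For a given control, set
\[
G_r=g(\zeta_r,\theta_r)+|q_r|_{A(\zeta_r)}^2\ge0 .
\]
By \eqref{eq:ito}, $v^0(\zeta_\cdot)+\int_t^\cdot G\,dr$ is a local martingale. For an admissible control it is bounded below by a martingale, by \eqref{eq:adm}. It is therefore a supermartingale, and
\begin{equation}\label{eq:running}
L^\lambda\ge\frac1\eps\,\E\int_t^TG_r\,dr+\E[\pf(\zeta_T,\theta_T)].
\end{equation}

\subsection{Corrector Equations}

The following heuristic motivates the definitions and is not used in the proofs. Insert $v^0-\eps(u(\zeta)+\varpi(\zeta,\vt))$ into the frictional equation $\Lc v+|D_\vt v|^2_{\Lambda^{-1}}/(4\lambda\partial_xv)=0$. The terms of order one give the \emph{first corrector equation}
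\begin{equation}\label{eq:eik}
\tfrac14|D_\vt\varpi|_{A^{-1}}^2=g,\qquad\varpi(\zeta,\theta^0(\zeta))=0 .
\end{equation}
At $\vt=\theta^0(\zeta)$, the terms of order $\eps$ give the \emph{second corrector equation} $-\Lc u=\Lc\varpi$. Because $\Lc$ is nonlocal, its right-hand side involves values of $\varpi$ far from the target.

We now define the correctors. With $\zeta$ frozen, let
\begin{equation}\label{eq:varpi}
\varpi(\zeta,\vt)=\inf_p\int_0^\infty\Big(g(\zeta,p(r))+|\dot p(r)|_{A(\zeta)}^2\Big)dr,
\end{equation}
where $p$ runs through the locally absolutely continuous paths in $\Cc(\zeta)$ with $p(0)=\vt$. Set
\[
k=A^{1/2}\big(A^{-1/2}\Sigma A^{-1/2}\big)^{1/2}A^{1/2},\qquad c_{\theta^0}=(D\theta^0\,\sigma_{\theta^0})(D\theta^0\,\sigma_{\theta^0})^\top,
\]
where $D\theta^0$ is the Jacobian. Note that $kA^{-1}k=\Sigma$. The source term and the terminal value of the second corrector are
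\begin{align*}
a(\zeta)&=\Tr[c_{\theta^0}k](\zeta)+\int_E\varpi\big(\zeta+\gamma_{\theta^0(\zeta)},\,\theta^0(\zeta)\big)\,d\nu,\\
\hat\pf(\zeta)&=\inf_{\vt\in\Cc(\zeta)}(\varpi+\pf)(\zeta,\vt)\qquad(t=T).
\end{align*}
Let $\zeta^0_r=(r,Z_r,X^0_r)$ be the frictionless optimal state started from $\zeta$, so that $dX^0_r=\theta^0(\zeta^0_{r-})\cdot dS_r$. We define
\begin{equation}\label{eq:u}
u(\zeta)=\E\bigg[\int_t^Ta(\zeta^0_r)\,dr+\hat\pf(\zeta^0_T)\bigg]\in[0,\infty].
\end{equation}

\section{Main Results}\label{sec:main}

\begin{assA}\leavevmode
\begin{itemize}
\item[(A1)] (Frictionless regularity) The function $v^0$ is regular and concave in $x$, with $\partial_xv^0>0$. Conditions \eqref{eq:dpe} and \eqref{eq:nondeg} hold for some $\theta^0\in C^{1,2}(\Df)$ with $\theta^0(\zeta)\in\Int\Cc(\zeta)$. From every starting point, $\zeta^0$ and its left limits remain in $\Df$ up to time $T$.
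\item[(A2)] (A priori bound) There are a locally bounded Borel function $\chi$ on $\Kf$, a regular function $\Psi>0$, and $\lambda_o>0$ with the following properties.
\begin{itemize}
\item[(a)] For each $\lambda\le\lambda_o$ there is a continuous feedback rate, locally Lipschitz in $(z,x,\vt)$, which from every $(\zeta,\vt)\in\Kf$ is admissible and satisfies $L^\lambda+\E|U(X_T)|\le\chi(\zeta,\vt)$. We call it the \emph{reference policy}.
\item[(b)] For each $\eta>0$, $\chi\le\eta\Psi$ outside a compact subset of $\Kf$. Moreover, $\Lc\Psi(\zeta,\theta^0(\zeta))\le0$, and at each point $D_\vt\Psi$ is a nonnegative multiple of $\Lambda\xi$.
\end{itemize}
\end{itemize}
\end{assA}

The last requirement holds if $\Psi$ does not depend on $\vt$. The reference policy only has to achieve the right order of magnitude. In Section~\ref{sec:suff} it trades straight towards the target.

\begin{lemma}\label{lem:corr}
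Suppose {\rm(A1)} holds.
\begin{itemize}
\item[\rm(i)] $\varpi$ is continuous on $\Kf$ and convex in $\vt$. For $\zeta$ in a compact set, $g\wedge\varpi\ge c(|\xi|^2\wedge|\xi|)$. On compact subsets of $\Kf$, the functions $g$, $\varpi$ and $|\xi|^2$ are comparable.
\item[\rm(ii)] $D_\vt\varpi$ exists for $\vt\in\Int\Cc(\zeta)$, solves \eqref{eq:eik}, and extends to a continuous function $P$ on $\Kf$ with $P\cdot\xi\ge0$. In case {\rm(L)}, the vector field
\[
b:=-\tfrac12A^{-1}P
\]
satisfies $b\cdot D_\vt\ell_j\ge0$ wherever $\ell_j=0$.
\item[\rm(iii)] $\varpi=\xi^\top k\xi+o(|\xi|^2)$ and $P=2k\xi+o(|\xi|)$ as $\xi\to0$, locally uniformly in $\zeta$.
\end{itemize}
\end{lemma}

We use the notation $b$ in both cases (R) and (L). By (i) and the continuity of $\zeta\mapsto\Cc(\zeta)$, the infimum defining $\hat\pf$ is attained and $\hat\pf$ is continuous.

\begin{theorem}[Expansion of the Value Function]\label{thm:main}
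Suppose {\rm(A1)} holds.
\begin{itemize}
\item[\rm(i)] For every $(\zeta,\vt)\in\Kf$ with $t<T$,
\[
\liminf_{\lambda\to0,\ (\zeta',\vt')\to(\zeta,\vt)}\bar u^\lambda(\zeta',\vt')\ \ge\ u(\zeta)+\varpi(\zeta,\vt).
\]
\item[\rm(ii)] If {\rm(A2)} also holds, then $u$ is finite and
\[
v^\lambda(\zeta,\vt)=v^0(\zeta)-\sqrt\lambda\,\big(u(\zeta)+\varpi(\zeta,\vt)\big)+o(\sqrt\lambda),
\]
uniformly on compact subsets of $\Kf\cap\{t<T\}$.
\item[\rm(iii)] If {\rm(A2)} holds and $\pf=\varpi$ at $t=T$, the expansion is uniform on all compact subsets of $\Kf$.
\end{itemize}
\end{theorem}

\begin{remark}
Write $\theta^0_r=\theta^0(\zeta^0_r)$, and let $\theta^{0,c}$ be its continuous martingale part. The compensation formula turns \eqref{eq:u} into
\[
u(\zeta)=\E\bigg[\int_t^T\Tr\big[k(\zeta^0_r)\,d\langle\theta^{0,c}\rangle_r\big]+\sum_{t<r\le T}\varpi(\zeta^0_r,\theta^0_{r-})+\hat\pf(\zeta^0_T)\bigg].
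\]
For $d=1$, Equation \eqref{eq:eik} gives $\varpi=2\sqrt A\,|\int_{\theta^0}^\vt\sqrt g\,|$ and $b=-\sgn(\xi)\sqrt{g/A}$. This yields \eqref{eq:introrate} and \eqref{eq:introloss}.
\end{remark}

The second result says in what sense $b/\sqrt\lambda$ is the optimal trading rate.

\begin{theorem}[Almost Optimal Policies]\label{thm:policy}
Suppose {\rm(A1)} holds, and fix $(\zeta,\vt)\in\Kf$ with $t<T$.
\begin{itemize}
\item[\rm(i)] Assume {\rm(A2)} and let $\eta>0$. There are a compact set $B\subset\Kf$, constants $\kappa\in(0,\eta]$ and $K>0$, and admissible controls for all small $\lambda$, such that $\limsup L^\lambda\le u(\zeta)+\varpi(\zeta,\vt)+\eta$ and
\[
\big|\sqrt\lambda\,\dot\theta_r-(b-\kappa\xi)(\zeta_r,\theta_r)\big|\le\sqrt\lambda\qquad\text{for }r<\tau_B\wedge(T-K\sqrt\lambda).
\]
The set $B$ can be chosen to contain any given compact subset of $\Kf$.
\item[\rm(ii)] Conversely, consider any admissible controls with $L^\lambda\to u(\zeta)+\varpi(\zeta,\vt)<\infty$. For every compact $B\subset\Kf$ and every $T'\in(t,T)$,
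\begin{equation}\label{eq:necessary}
\E\int_t^{\tau_B\wedge T'}\big|\sqrt\lambda\,\dot\theta_r-b(\zeta_r,\theta_r)\big|^2dr=o(\sqrt\lambda).
\end{equation}
If these controls have the form $\dot\theta_r=\tilde b(\zeta_r,\theta_r)/\sqrt\lambda$ for one continuous function $\tilde b$, then $\tilde b(\zeta,\vt)=b(\zeta,\vt)$.
\end{itemize}
\end{theorem}

\section{Interpretation and Related Results}\label{sec:lit}

\subsection{Connections to the Diffusion Case}

Take $\nu=0$ in case (R). Then $g=-\frac12\partial_{xx}v^0|\sigma_S^\top\xi|^2$, so $\varpi=\xi^\top k\xi$ and $b=-A^{-1}k\xi$. The matrix $k$ is the matrix $k_2$ of \cite{MMS}. The penalty chosen there is $\pf=\varpi$, for which $\hat\pf=0$. Theorem~\ref{thm:main}(iii) is then the conclusion of \cite[Theorem~4.3]{MMS}.

In this setting (A1) reduces to the frictionless regularity and ellipticity assumed in \cite{MMS}, together with the existence of the optimal wealth process. That paper also assumes that $v^\lambda$ is a viscosity solution, that $\bar u^\lambda$ is locally uniformly bounded, and that its semilimits lie in a comparison class. Part (i) of our theorem needs none of these. Parts (ii) and (iii) replace them by (A2), and our admissibility condition is also different. We do not claim that the abstract assumptions of \cite{MMS} imply (A2). It does hold in their example, see Section~\ref{sec:diffex}.

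Two other terminal conditions are mentioned in \cite{MMS} and set aside as substantially harder: no penalty, and liquidation to cash. Both are covered here. With $\pf=0$ the expansion is unchanged for $t<T$. If the liquidation program of \cite{MMS} is aimed at cash, then $\pf=\vt^\top k\vt$ and $\hat\pf=\frac12(\theta^0)^\top k\theta^0$, with the minimum attained at $\theta^0/2$. A quadratic terminal penalty that vanishes with the impact is also used by Ekren and Nadtochiy \cite{EN}, for exponential utility in the Bachelier model.

\subsection{Connections to Other Portfolio Choice and Tracking Problems}

Guasoni and Weber \cite{GW1,GW2} study long-run power utility for geometric Brownian motions. Cay\'e, Herdegen and Muhle-Karbe \cite{CHM} treat nonlinear impact for one non-Markovian asset and exponential utility. Bayraktar, Cay\'e and Ekren \cite{BCE} treat nonlinear impact for several assets, with the constraints (L) and an interior target. Ekren and Muhle-Karbe \cite{EM} add transient impact under a mean-variance criterion. Prices are continuous in all of these papers, as are the targets in the tracking bounds of Cai, Rosenbaum and Tankov \cite{CRT}.

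Bank, Soner and Vo\ss\ \cite{BSV} solve the quadratic tracking problem for general exogenous targets. Nutz and Voss \cite{NV} prove that its value is $O(\sqrt\lambda)$ for square-integrable semimartingale targets. They find the exact constant for continuous martingales and for deterministic targets with finitely many jumps. Theorem~\ref{thm:main} gives the exact constant for the utility maximization problem itself, in which the target depends on the investor's wealth. It shows that a quadratic criterion does not reproduce this constant in general once prices jump.

Our results do not cover nonlinear impact, non-Markovian dynamics, jumps at predictable times, targets on the boundary of $\Cc(\zeta)$, or the hard constraint $\theta_T=0$.

\subsection{Connections to Optimal Execution}

Problem \eqref{eq:varpi} is an execution problem with infinite horizon and risk function $g$. For quadratic $g$ it is that of Almgren and Chriss \cite{AC}. L{\o}kka and Xu \cite{LX} solve the liquidation problem for one arithmetic L\'evy asset and exponential utility, and observe that the solution differs from the mean-variance one. Theorem~\ref{thm:main} shows that an investor with a general utility faces such a problem after every jump.

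Geometrically, $\varpi$ is the distance from $\vt$ to $\theta^0$ within $\Cc(\zeta)$ for the length element $2\sqrt g\,|d\vt|_A$. This is the Jacobi--Maupertuis, or Agmon, distance \cite{Agmon}. The link between convex problems such as \eqref{eq:varpi} and first-order monotone flows is also classical, see Brezis \cite{Brezis}. We prove the facts that we need directly.

\section{Proofs of the Main Results}\label{sec:proof}

Assumption (A1) is in force throughout this section. The letter $Q$ denotes a set $[0,T]\times Q'$ with $Q'\subset O\times I$ compact. Its interior is taken relative to $\Df$.

\subsection{The Eikonal Equation}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
\emph{Step 1: growth bounds.} By \eqref{eq:nondeg} and convexity, $g\ge c(|\xi|^2\wedge|\xi|)$ for $\zeta\in Q$. Also $g\le C|\xi|^2$ on compact subsets of $\Kf$. A path of finite cost comes arbitrarily close to the target, and its cost rate is at least $2\sqrt g\,|\dot p|_A$. Hence $\varpi\ge c\int_0^{|\xi|}(r\wedge1)\,dr$. The path $\theta^0+e^{-r}\xi$ gives $\varpi\le g+\frac12|\xi|_A^2$. This proves the bounds in (i).

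Convexity of $\varpi$ is inherited from the integrand and from $\Cc(\zeta)$. Inserting a straight segment, run at unit speed, shows that $\varpi$ is Lipschitz in $\vt$, uniformly on compact subsets of $\Kf$. Finally, $\varpi(\zeta,p(r))$ never exceeds the total cost of $p$. For $(\zeta,\vt)$ in a compact set, it follows that
\begin{equation}\label{eq:confine}
\sup_r|p(r)-\theta^0(\zeta)|\le C|\xi|\quad\text{for every path of cost at most }2\varpi(\zeta,\vt).
\end{equation}

\emph{Step 2: continuity.} Write $g_\zeta(\xi)$ and $\varpi_\zeta(\xi)$ for the values at $(\zeta,\theta^0(\zeta)+\xi)$. Fix $\kappa\in(0,1)$, a bound $M$, and a point of $\Df$. Let $\zeta,\zeta'$ be close enough to this point, and let $\xi$ be a feasible displacement for $\zeta$ with $|\xi|\le M$. Since the target is interior, $\kappa\xi$ is feasible for $\zeta'$. Moreover,
\[
g_{\zeta'}(\kappa\xi)\le\kappa^{-1}g_\zeta(\kappa\xi)\le g_\zeta(\xi),\qquad\kappa^2A(\zeta')\le A(\zeta).
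\]
The first inequality follows from \eqref{eq:nondeg} for small $\xi$, and from uniform continuity and positivity of $g$ otherwise. The second is convexity. By \eqref{eq:confine} we may contract nearly optimal paths by $\kappa$, which gives $\varpi_{\zeta'}(\kappa\xi)\le\varpi_\zeta(\xi)$ for bounded $\xi$. Thus
\[
\varpi_{\zeta'}(\xi')\le\varpi_\zeta(\xi)+C|\xi'-\kappa\xi|
\]
for bounded feasible $\xi,\xi'$. Exchanging $\zeta$ and $\zeta'$ and letting $\kappa\uparrow1$ proves continuity.

\emph{Step 3: the gradient.} Fix $\zeta$, drop it from the notation, and set $\varpi=\infty$ outside $\Cc$. Let $P'$ be a subgradient at some $\vt\in\Cc$, and let $p$ be an $h^2$-optimal path from $\vt$. Then
\[
h^2\ge\int_0^h\big(g(p)+|\dot p|_A^2\big)dr+P'\cdot(p(h)-\vt)\ge\int_0^hg(p)\,dr-\tfrac h4|P'|_{A^{-1}}^2 .
\]
On $[0,h]$ we have $|p-\vt|\le C\sqrt h$. Dividing by $h$ and letting $h\to0$ gives $|P'|^2_{A^{-1}}\ge4g(\vt)$.

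Now let $\vt$ be interior. For any $w\in\R^d$, the straight path from $\vt+hw$ to $\vt$ shows that
\[
hP'\cdot w\le\varpi(\vt+hw)-\varpi(\vt)\le h\big(g(\vt)+|w|_A^2\big)+o(h).
\]
Taking $w=\frac12A^{-1}P'$ gives $|P'|^2_{A^{-1}}\le4g(\vt)$. The subdifferential is therefore a convex subset of a sphere of the norm $|\cdot|_{A^{-1}}$, hence a single point. So $\varpi$ is differentiable at $\vt$ and satisfies \eqref{eq:eik}.

At a boundary point, any limit of interior gradients is a subgradient of norm $2\sqrt g$. This is the least possible norm, so such a subgradient is unique. We call it $P$. Suppose that $(\zeta_n,\vt_n)\to(\zeta,\vt)$ in $\Kf$. The vectors $P(\zeta_n,\vt_n)$ are bounded. By Step~2, each of their limit points satisfies the subgradient inequality on $\Int\Cc(\zeta)$, and so on all of $\Cc(\zeta)$. It has norm $2\sqrt{g(\zeta,\vt)}$ and therefore equals $P(\zeta,\vt)$. Thus $P$ is continuous.

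The subgradient inequality gives $P\cdot\xi\ge\varpi\ge0$. If $\ell_j=0$, then $P-hD_\vt\ell_j$ is a subgradient for all $h\ge0$. Minimality of the norm of $P$ yields $P^\top A^{-1}D_\vt\ell_j\le0$. This proves (ii).

\emph{Step 4: behavior near the target.} For any path $\xi(\cdot)$,
\[
\xi^\top\Sigma\xi+|\dot\xi|_A^2+\tfrac{d}{dr}\,\xi^\top k\xi=|\dot\xi+A^{-1}k\xi|_A^2 .
\]
The unconstrained problem with risk function $\xi^\top\Sigma\xi$ therefore has value $\xi^\top k\xi$. This quadratic form decreases along the optimal path. For small $\xi$, that path and the paths in \eqref{eq:confine} stay within $C|\xi|$ of the target, where the constraints are inactive. Now \eqref{eq:nondeg} gives the expansion of $\varpi$.

Given $\eta \in (0,1)$, apply the subgradient inequality to increments of length $\sqrt\eta\,|\xi|$. If $\xi$ is so small that the expansion of $\varpi$ has relative error at most $\eta$ on the ball of radius $2|\xi|$, this yields $|P-2k\xi|\le C\sqrt\eta\,|\xi|$.
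\end{proof}

\subsection{Smooth Correctors}

\begin{lemma}\label{lem:smooth}
Let $B\subset\Kf$ be compact and $\delta\in(0,1/8)$. There is $F\in C_c^\infty(\Df\times\R^d)$ such that $\phi(\zeta,\vt)=F(\zeta,\xi)$ satisfies
\begin{align}
0\le\phi&\le\varpi, & |D_\vt\phi|_{A^{-1}}&\le2\sqrt g &&\text{on }\Kf,\label{eq:phi1}\\
\phi&\ge(1-2\delta)\varpi, & |D_\vt\phi-P|_{A^{-1}}&\le4\delta\sqrt g &&\text{on }B.\label{eq:phi2}
\end{align}
\end{lemma}

\begin{proof}
Choose $\beta\in C_c(\Df;[0,1])$ equal to one on the projection of $B$. Choose $H\in C^1_c([0,\infty))$ with $H\ge0$, $|H'|\le1$, and $H(r)=r$ on $[0,1+\max_B\varpi]$. By Lemma~\ref{lem:corr}, $w=\beta H(\varpi)$ has compact support in $\Kf$ and satisfies \eqref{eq:phi1}. On $B$, we have $w=\varpi$ and $D_\vt w=P$.

Regard $w$ as a function of $(\zeta,\xi)$ and fix $\eta>0$. We modify $w$ three times. Each modification preserves nonnegativity and the value zero at $\xi=0$, and changes the $\xi$-gradient on $\Kf$ by at most $\eta|\xi|$.

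First, set $w_1(\zeta,\xi)=w(\zeta,\kappa\xi)$ with $\kappa<1$ close to one. The gradient estimate follows from Lemma~\ref{lem:corr}(iii) near $\xi=0$, and from uniform continuity elsewhere. The function $w_1$ and its $\xi$-gradient are continuous on the relatively open set $\{\theta^0(\zeta)+\kappa\xi\in\Int\Cc(\zeta)\}$, which contains all feasible $(\zeta,\xi)$. Extend $w_1$ by zero outside this set.

Second, let $\psi:\R^d\to[0,1]$ be smooth, compactly supported and equal to one near the origin. Put $\psi_h(\xi)=\psi(\xi/h)$ and
\[
w_2=\psi_h\,\xi^\top\tilde k(\zeta)\xi+(1-\psi_h)w_1,
\]
where $\tilde k$ is a mollification of $\kappa^2\beta k$. (Functions are continued constantly in time outside $[0,T]$.) As $|\xi||D\psi_h|$ is bounded uniformly in $h$, the estimate follows from Lemma~\ref{lem:corr}(iii) for small $h$ and a fine mollification.

Third, mollify $(1-\psi_h)w_1$ in all variables. This function vanishes for $\xi$ near zero, and the $\xi$-gradients of its mollifications converge uniformly on $\Kf$. The estimate again follows.

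The result $F_\eta$ is smooth and supported in a compact set that does not depend on $\eta$. Integrating along the segment from the target gives $|F_\eta-w|\le\frac32\eta|\xi|^2$. For small $\eta$, Lemma~\ref{lem:corr}(i) thus yields $|F_\eta-w|\le\delta\varpi$ and $|D_\xi(F_\eta-w)|_{A^{-1}}\le\delta\sqrt g$ on $\Kf$. Take $F=(1-\delta)F_\eta$.
\end{proof}

Such a function $\phi$ is regular, and $\phi(\cdot,\vt)\equiv0$ for large $|\vt|$. Since $F$ and $D_\xi F$ vanish at $\xi=0$,
\[
a_\phi(\zeta):=\Lc\phi(\zeta,\theta^0(\zeta))=\tfrac12\Tr\big[c_{\theta^0}D^2_{\xi\xi}F(\zeta,0)\big]+\int_E\phi\big(\zeta+\gamma_{\theta^0(\zeta)},\theta^0(\zeta)\big)\,d\nu .
\]
The function $a_\phi$ is continuous. Lemma~\ref{lem:corr}(iii), \eqref{eq:phi1}, \eqref{eq:phi2} and Fatou's lemma give
\begin{equation}\label{eq:aphi}
0\le a_\phi\le a,\qquad a_\phi\to a\ \text{ pointwise as }B\text{ exhausts }\Kf\text{ and }\delta\to0 .
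\end{equation}
For $\zeta\in Q$, the function $\Lc\phi$ is bounded and continuous, and $g$ is bounded away from zero away from the target. Hence, for each $\eta>0$,
\begin{equation}\label{eq:Lphi}
|\Lc\phi-a_\phi|\le\eta+C_\eta\,g\qquad\text{for }(\zeta,\vt)\in\Kf\text{ with }\zeta\in Q .
\end{equation}

Let $\alpha\in C^1([0,T];[-1,1])$, and let $\tau\le\tau_Q\wedge T$ be a stopping time with $\E\int_t^\tau G\,dr<\infty$. Applying \eqref{eq:ito} to $\alpha\phi$ gives the identity on which both bounds rest:
\begin{equation}\label{eq:key}
\begin{split}
\frac1\eps\E\int_t^\tau G\,dr+\E\big[(\alpha\phi)(\zeta_\tau,\theta_\tau)\big]
={}&(\alpha\phi)(\zeta,\vt)+\E\int_t^\tau(\alpha\Lc\phi+\mathcal R)\,dr\\
&+\frac1\eps\E\int_t^\tau\big(G+\alpha\,q\cdot D_\vt\phi\big)\,dr .
\end{split}
\end{equation}
Here $\mathcal R=\alpha'\phi-\alpha\,q^\top\Lambda q\,\partial_x\phi$ satisfies $|\mathcal R|\le CG$. No bound on $\theta$ is needed, because all stochastic integrands vanish for large $|\theta|$.

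\subsection{Stability of the State Process}

In the rest of this section, $\lambda\to0$ along a sequence, and the initial data $(\zeta^\lambda,\vt^\lambda)\in\Kf$ converge to $(\zeta_o,\vt_o)\in\Kf$. The initial times are $t_\lambda$ and $t_o$, and $\zeta^0$ starts from $\zeta_o$. Space components are held constant before the initial time. We suppress the dependence of the controlled state on $\lambda$.

\begin{lemma}\label{lem:stab}
Suppose that $\E\int_{t_\lambda}^{\tau}G\,dr=O(\eps)$ for stopping times $\tau=\tau^\lambda\in[t_\lambda,T]$. Then $\sup_{r\le\tau}|\zeta_r-\zeta^0_r|\to0$ in probability. Moreover, $\limsup_\lambda\PP(\tau_B\le\tau)\to0$ as the compact set $B$ exhausts $\Kf$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose $Q_0\subset\Int Q$ such that $\zeta^0$ leaves $Q_0$ with probability at most $\eta$. Let $\tau'$ be the minimum of $\tau$, $\tau_Q$ and the exit time of $\zeta^0$ from $Q_0$.

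Choose $M_0\ge\sup|\vt^\lambda|$ such that $g\ge1$ whenever $\zeta\in Q$ and $|\vt|\ge M_0$. In that region, $G\ge2|q|_A\ge c\eps|\dot\theta|$. Therefore
\[
\E\sup_{r\le\tau'}(|\theta_r|-M_0)^+\le C.
\]
So there is $M$ such that $|\theta|$ reaches $M$ by time $\tau'$ with probability at most $\eta$. Let $\tau''$ be the minimum of $\tau'$, the time at which $|\theta|$ reaches $M$, and the time at which $\int q^\top\Lambda q\,dr$ reaches one.

We have $dX=\theta^0(\zeta_{r-})\cdot dS+d\Delta$, where $d\Delta=\xi_{r-}\cdot dS-q^\top\Lambda q\,dr$. Before $\tau''$, $|\xi|^2+q^\top\Lambda q\le CG$. Hence $\E\sup_{r\le\tau''}|\Delta_r|^2=O(\eps)$. The coefficients of the equation for $\zeta^0$ are bounded and Lipschitz in space on $Q$, the jump coefficient in the sense of $L^2(\nu)$. The inequalities of Doob and Gronwall yield
\[
\E\sup_{r\le\tau''}|\zeta_r-\zeta^0_r|^2\le C\big(\eps+|\zeta^\lambda-\zeta_o|^2+|t_\lambda-t_o|\big)\to0 .
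\]
The accumulated cost reaches one before $\tau'$ with probability $O(\eps)$. So, outside an event of probability $2\eta+o(1)$, we have $\tau''=\tau$ and the state stays in $\Int Q\times\{|\vt|<M\}$ up to and including $\tau$. Both claims follow.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
Let $t_o<T'<T$ and let $B_0\subset\Kf$ be compact. For admissible controls with $\sup_\lambda L^\lambda<\infty$,
\begin{equation}\label{eq:lower}
\liminf_{\lambda\to0}\bigg(L^\lambda-\frac1{2\eps}\,\E\int_{t_\lambda}^{\tau_{B_0}\wedge T'}|q-b|_A^2\,dr\bigg)\ge u(\zeta_o)+\varpi(\zeta_o,\vt_o).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:running}, $\E\int_{t_\lambda}^TG\,dr\le\eps L^\lambda$. So Lemma~\ref{lem:stab} applies up to time $T$.

\emph{Step 1: choose the test function.} Take $B\supset B_0$, $\delta$ and $\phi$ as in Lemma~\ref{lem:smooth}. Let $\Int Q$ contain $\zeta_o$ and the projections of $B$ and of the support of $\phi$. For $0<h<T-T'$, choose $\alpha$ with $\alpha=1$ on $[0,T-h]$ and $\alpha(T)=-1$. This change of sign accounts for a move away from the target just before $T$. We use \eqref{eq:key} with $\tau=\tau_Q\wedge T$.

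\emph{Step 2: estimate the terms.} By \eqref{eq:phi1},
\[
G+\alpha\,q\cdot D_\vt\phi\ge\big|q+\tfrac\alpha2A^{-1}D_\vt\phi\big|_A^2 .
\]
Before $\tau_{B_0}\wedge T'$, the right-hand side is at least $\frac12|q-b|_A^2-4\delta^2g$, by \eqref{eq:phi2}. Next, $\E\int|\mathcal R|\,dr=O(\eps)$, and \eqref{eq:Lphi} gives
\[
\E\int_{t_\lambda}^\tau\alpha\Lc\phi\,dr\ge\E\int_{t_\lambda}^\tau a_\phi(\zeta_r)\,dr-2h\max_Qa_\phi-o(1).
\]
Finally, $\phi(\zeta_\tau,\theta_\tau)=0$ on $\{\tau_Q\le T\}$. For every $n$, it follows from \eqref{eq:phi2} that
\[
\E\big[\pf(\zeta_T,\theta_T)-(\alpha\phi)(\zeta_\tau,\theta_\tau)\big]\ge\E\big[(\pf+\phi)(\zeta_T,\theta_T);\,\tau_Q>T\big]\ge(1-2\delta)\,\E\big[\hat\pf(\zeta_T)\wedge n;\,\tau_B>T\big].
\]

\emph{Step 3: pass to the limit.} Let $\Omega_Q$ be the event that the closure of the range of $\zeta^0$ lies in $\Int Q$. Combine Step~2 with \eqref{eq:running}, Lemma~\ref{lem:stab} and Fatou's lemma. The left-hand side of \eqref{eq:lower} is at least
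\begin{multline*}
\phi(\zeta_o,\vt_o)+\E\bigg[\int_{t_o}^Ta_\phi(\zeta^0_r)\,dr;\,\Omega_Q\bigg]-2h\max_Qa_\phi-4\delta^2\sup_\lambda L^\lambda\\
+(1-2\delta)\Big(\E[\hat\pf(\zeta^0_T)\wedge n]-n\limsup_\lambda\PP(\tau_B\le T)\Big).
\end{multline*}
First let $h\to0$, and then let $Q$ exhaust $\Df$. Next let $B$ exhaust $\Kf$ and $\delta\to0$, using \eqref{eq:aphi} and Lemma~\ref{lem:stab}. Finally let $n\to\infty$.
\end{proof}

\subsection{The Upper Bound}

\begin{proposition}\label{prop:upper}
Assume {\rm(A2)} and $t_o<T$. For every $\eta>0$ there are admissible controls, defined for small $\lambda$, with $\limsup L^\lambda\le u(\zeta_o)+\varpi(\zeta_o,\vt_o)+\eta$.
\end{proposition}

\begin{proof}
Let $B=\Kf\cap(Q\times\{|\vt|\le M\})$, where $\zeta_o\in\Int Q$ and $|\vt_o|<M$. Take $\delta$ and $\phi$ as in Lemma~\ref{lem:smooth}. Choose $\kappa\in(0,\eta]$ with $\kappa|\xi|_A\le\delta\sqrt g$ on $B$. Set $t_1=T-K\eps$, where $K$ is fixed in Step~4 and depends only on $Q$ and $\delta$.

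\emph{Step 1: the feedback keeps the state feasible.} Choose polynomials $f^\lambda$ with $|f^\lambda-(b-\kappa\xi)|\le\eps$ on $B$. We trade with $q_r=f^\lambda(\zeta_r,\theta_r)$ until time $t_1$ or until the state leaves $Q\times\{|\vt|\le M\}$. Up to that time the state equation has a unique strong solution.

In case (L), each $\ell_j(\zeta_r,\theta_r)$ is absolutely continuous, with
\begin{equation}\label{eq:ell}
\eps\,\tfrac d{dr}\ell_j=q\cdot D_\vt\ell_j-\eps\,q^\top\Lambda q\,\partial_x\ell_j .
\end{equation}
On $B\cap\{\ell_j=0\}$ we have $-\xi\cdot D_\vt\ell_j=\ell_j(\zeta,\theta^0(\zeta))\ge c$. By Lemma~\ref{lem:corr}(ii), the right-hand side of \eqref{eq:ell} is at least $c\kappa-C\eps$ there. For small $\lambda$ it is thus positive on a neighborhood of this set. By right-continuity of the state, no $\ell_j$ can become negative. The feedback is therefore used exactly until $\tau:=\tau_B\wedge t_1$, and the state at that time lies in $\Kf$.

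\emph{Step 2: the cost of the feedback.} Since $g=|b|_A^2$ and $P=-2Ab$, we have $G+q\cdot P=|q-b|_A^2$. Before $\tau$, \eqref{eq:phi2} then gives
\begin{equation}\label{eq:super}
G+q\cdot D_\vt\phi\le2\delta^2g+C\eps^2+4\delta\sqrt g\,|q|_A\le3\delta G+C\eps^2 .
\end{equation}
Let $J=\eps^{-1}\E\int_{t_\lambda}^\tau G\,dr$, which is finite. From \eqref{eq:key} with $\alpha=1$ we get
\begin{equation}\label{eq:J}
(1-3\delta-C\eps)J+\E[\phi(\zeta_\tau,\theta_\tau)]\le\phi(\zeta^\lambda,\vt^\lambda)+\E\int_{t_\lambda}^\tau\Lc\phi\,dr+C\eps .
\end{equation}
So $J$ is bounded, and Lemma~\ref{lem:stab} applies. By \eqref{eq:aphi}, \eqref{eq:Lphi} and the boundedness of $a_\phi$ on $Q$,
\begin{equation}\label{eq:Jlim}
\limsup J\le\frac1{1-3\delta}\bigg(\varpi(\zeta_o,\vt_o)+\E\int_{t_o}^Ta(\zeta^0_r)\,dr\bigg).
\end{equation}
Inequality \eqref{eq:super} also implies $q\cdot D_\vt\phi\le-c\phi+C\eps^2$. The other drift terms of $\phi$ are bounded. Applying \eqref{eq:ito} to $e^{c(r-t_1)/\eps}\phi$ therefore yields
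\begin{equation}\label{eq:close}
\E\big[|\xi_{t_1}|^2;\,\tau_B>t_1\big]\le C\,\E\big[\phi(\zeta_{t_1},\theta_{t_1});\,\tau_B>t_1\big]\le C\big(e^{-c(t_1-t_\lambda)/\eps}+\eps\big)\to0 .
\end{equation}

\emph{Step 3: the cost of leaving $B$.} As $P\cdot\xi\ge0$, we have $(b-\kappa\xi)\cdot\Lambda\xi\le0$. By (A2)(b), this gives $q\cdot D_\vt\Psi\le\eps|D_\vt\Psi|$. The drift of $\Psi$ is thus at most $\Lc\Psi+|D_\vt\Psi|+CG$.

The continuous function $\Lc\Psi+|D_\vt\Psi|$ is nonpositive at $\xi=0$. For each $\eta'>0$ it is therefore at most $\eta'+C_{\eta'}g$ on $B$. Since $\E\int^\tau G\,dr=O(\eps)$, we obtain $\limsup\E[\Psi(\zeta_\tau,\theta_\tau)]\le\Psi(\zeta_o,\vt_o)$. Hence
\begin{equation}\label{eq:exit}
\limsup\E\big[\chi(\zeta_\tau,\theta_\tau);\,\tau_B\le t_1\big]\le\eta_B\,\Psi(\zeta_o,\vt_o),
\end{equation}
where $\eta_B$ is the supremum of $\chi/\Psi$ over $\Kf\setminus(\Int Q\times\{|\vt|<M\})$. By (A2)(b), $\eta_B\to0$ as $B$ exhausts $\Kf$.

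\emph{Step 4: the final trade.} Let $\zeta'\in Q\cap\{t=T\}$. There are $K>0$ and a Lipschitz path $p:[0,K]\to\R^d$ with $p(0)=0$ such that $\theta^0(\zeta')+p$ stays in $\Int\Cc(\zeta')$ and
\begin{equation}\label{eq:sched}
\int_0^K\Big(g\big(\zeta',\theta^0(\zeta')+p\big)+|\dot p|^2_{A(\zeta')}\Big)dr+\pf\big(\zeta',\theta^0(\zeta')+p(K)\big)<\hat\pf(\zeta')+\delta .
\end{equation}
To construct it, take a nearly optimal path in \eqref{eq:varpi} from a minimizer of $\varpi+\pf$. Stop it close to the target and join it to the target in unit time. Then reverse time, contract slightly towards the target, and interpolate linearly on a fine grid.

The same $p$ works on a compact neighborhood of $\zeta'$. So finitely many paths cover $Q\cap\{t=T\}$, and we assign one to each $\zeta'$ in a Borel way. Waiting at $p=0$ costs nothing in \eqref{eq:sched}, so all paths can be given the same length $K$.

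On $\{\tau_B>t_1\}$, set $\zeta'=(T,Z_{t_1},X_{t_1})$ and let $p$ be its path. Fix a small $\iota>0$. If $|\xi_{t_1}|\le\iota$, we hold
\[
\theta_r=\theta_{t_1}+p\big((r-t_1)/\eps\big)
\]
for as long as $|\zeta_r-\zeta'|\le\iota$. By uniform continuity, $\iota$ can be chosen so that, for small $\lambda$, these states lie in a fixed compact subset of $\Kf$, and so that $G_r$ and $\pf$ differ from the corresponding terms in \eqref{eq:sched} by at most $\delta/(K+1)$.

Define a stopping time $\tau_*$ as follows. If $\tau_B\le t_1$, let $\tau_*=\tau_B$. If $\tau_B>t_1$ and $|\xi_{t_1}|>\iota$, let $\tau_*=t_1$. Otherwise let $\tau_*=\inf\{r\in[t_1,T]:|\zeta_r-\zeta'|>\iota\}$, with $\inf\emptyset=\infty$. From $\tau_*$ on we use the reference policy. On $\{\tau_B>t_1\}$,
\begin{equation}\label{eq:final}
\frac1\eps\int_{t_1}^{\tau_*\wedge T}G\,dr+\pf(\zeta_T,\theta_T)\mathbf 1_{\{\tau_*>T\}}\le\hat\pf(\zeta')+2\delta .
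\end{equation}
Lemma~\ref{lem:stab} and the almost sure continuity of $\zeta^0$ at $T$ give $\limsup\E[\hat\pf(\zeta');\tau_B>t_1]\le\E[\hat\pf(\zeta^0_T)]$.

Consider the event $\Omega_*=\{\tau_B>t_1,\ \tau_*\le T\}$. The increment of $\zeta$ over $[t_1,\tau_*\wedge T]$ has second moment $O(\eps)$. Together with \eqref{eq:close}, this shows that $\PP(\Omega_*)\to0$. On that interval the drift of $\Psi$ is $O(1/\eps)$, so its integral is bounded. Since $\chi\le C\Psi$, the estimate on martingale increments after \eqref{eq:ito} yields
\begin{equation}\label{eq:abort}
\E\big[\chi(\zeta_{\tau_*},\theta_{\tau_*});\,\Omega_*\big]\le C\,\PP(\Omega_*)+C\sqrt\eps\to0 .
\end{equation}

\emph{Step 5: conclusion.} Before $\tau_*$ the state stays in a compact set. So $v^0(\zeta_\cdot)+\int G\,dr$, stopped at $\tau_*\wedge T$, is a martingale. The state under the reference policy has the strong Markov property, so (A2)(a) applies conditionally on $\mathcal F_{\tau_*}$. The random variable $\chi(\zeta_{\tau_*},\theta_{\tau_*})\mathbf 1_{\{\tau_*\le T\}}$ is integrable by Steps 3 and~4. These facts and the tower property show that the control is admissible and that
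\begin{equation}\label{eq:paste}
L^\lambda\le\frac1\eps\E\int_{t_\lambda}^{\tau_*\wedge T}G\,dr+\E\big[\pf(\zeta_T,\theta_T);\,\tau_*>T\big]+\E\big[\chi(\zeta_{\tau_*},\theta_{\tau_*});\,\tau_*\le T\big].
\end{equation}
Combining \eqref{eq:Jlim}, \eqref{eq:exit}, \eqref{eq:final} and \eqref{eq:abort}, we find
\[
\limsup L^\lambda\le\frac{u(\zeta_o)+\varpi(\zeta_o,\vt_o)}{1-3\delta}+2\delta+\eta_B\,\Psi(\zeta_o,\vt_o).
\]
It remains to take $B$ large and $\delta$ small.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i) we may assume that the lower limit is finite. Choose a sequence attaining it, and controls with $L^\lambda\le\bar u^\lambda+\lambda$. Then apply Proposition~\ref{prop:lower}.

Under (A2) we have $\bar u^\lambda\le\chi$, so $u$ is finite by (i). Together with Proposition~\ref{prop:upper}, this shows that $\bar u^\lambda(\zeta^\lambda,\vt^\lambda)\to u(\zeta_o)+\varpi(\zeta_o,\vt_o)$ for every convergent sequence of initial data with $t_o<T$. Convergence along all such sequences implies locally uniform convergence, which is (ii).

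For (iii) it remains to treat $t_o=T$, where $u(\zeta_o)=\hat\pf(\zeta_o)=0$. For the lower bound, use \eqref{eq:key} as in Proposition~\ref{prop:lower}, but with $\alpha\equiv1$. As $\phi\le\varpi=\pf$ at time $T$ and $t_\lambda\to T$, we get $\liminf L^\lambda\ge\phi(\zeta_o,\vt_o)$. This is arbitrarily close to $\varpi(\zeta_o,\vt_o)$.

For the upper bound, take $t_1=T$ and $\tau_*=\tau_B$, and omit the final trade. Estimates \eqref{eq:J}, \eqref{eq:exit} and \eqref{eq:paste} remain valid. Since $(1-2\delta)\pf\le\phi$ on $B\cap\{t=T\}$, they give
\[
\limsup L^\lambda\le(1-3\delta)^{-1}\varpi(\zeta_o,\vt_o)+\eta_B\Psi(\zeta_o,\vt_o).
\]
Again take $B$ large and $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
The controls in (i) are those built in Proposition~\ref{prop:upper}. Proposition~\ref{prop:lower} gives \eqref{eq:necessary}.

Suppose that $\tilde b(\zeta,\vt)\ne b(\zeta,\vt)$. Choose a compact neighborhood $B$ of $(\zeta,\vt)$ in $\Kf$ on which $|\tilde b-b|\ge c$. In $B$, the position moves at speed at most $C/\eps$, and the increments of $\zeta$ over a time of order $\eps$ have second moment $O(\eps)$. So, for some $c'>0$, the state stays in $B$ during $[t,t+c'\eps]$ with probability tending to one. This contradicts \eqref{eq:necessary}.
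\end{proof}

\section{Sufficient Conditions for Assumption (A2)}\label{sec:suff}

The conditions of this section involve only the data and the frictionless solution. In case (R), let $O=\R^{d+m}$ and use the coordinates $(s,y,x)$. In case (L), let $O=(0,\infty)^d\times\R^m$ and use $(\log s,y,\log x)$. We call these the \emph{natural coordinates}. Let $\omega(\zeta)$ be the sum of their hyperbolic cosines. A function is \emph{tempered} if its norm is at most $C\omega^n$ for some $C$ and $n$.

\begin{assB}\leavevmode
\begin{itemize}
\item[(B1)] In natural coordinates, $Z$ has bounded drift and diffusion coefficients. Its jump coefficient is bounded by a function $\rho(e)$ with $\int\rho^2\exp(n\rho)\,d\nu<\infty$ for all $n$.
\item[(B2)] The functions $v^0$, $\partial_xv^0$, $\partial_{xx}v^0$, $\Lambda$, $\theta^0$, $\partial_t\theta^0$, $D\theta^0$ and $D^2\theta^0$ are tempered.
\item[(B3)] In case (R), $\theta^0$, $\Lambda$ and $\Lambda^{-1}$ are bounded, and there is $n$ such that $\pf/\omega^n$ is bounded on each set $\{|\vt|\le M\}$. In case (L), $1/\ell_0(\zeta,\theta^0(\zeta))$ and $\max_{\Cc(\zeta)}\pf(\zeta,\cdot)$ are tempered.
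\end{itemize}
\end{assB}

\begin{proposition}\label{prop:suff}
Assumptions {\rm(A1)} and {\rm B} imply {\rm(A2)}.
\end{proposition}

\begin{proof}
Let $\eps\le1$. The reference policy is $q=-\kappa(\zeta)\xi$ for a scalar speed $\kappa$. This is the familiar exponential filter of the target, which is used for upper bounds in \cite{NV}, for example.

\emph{Step 1: invariant sets.} In case (R), take $\kappa=1$. The sets $\Kf_M=\{|\vt|\le M\}$ are invariant for all integers $M\ge\sup|\theta^0|$.

In case (L), we have $|\xi|\le C\omega^2$ on $\Kf$. We can therefore choose $\kappa=c\,\omega^{-n}\le1$ such that $\kappa\,\xi^\top\Lambda\xi\le\frac12\ell_0(\zeta,\theta^0(\zeta))$ on $\Kf$. Where $\ell_j=0$, the right-hand side of \eqref{eq:ell} is then at least $\frac\kappa2\ell_j(\zeta,\theta^0(\zeta))>0$. So the constraints are preserved. Moreover, $q^\top\Lambda q\le x$. In this case set $\Kf_M=\Kf$ for all $M$.

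Below, constants may depend on $\Kf_M$, but the exponents $n_1,n_2$ do not.

\emph{Step 2: moments.} On $\Kf_M$, all natural coordinates, including that of wealth, have bounded drift and diffusion coefficients and jumps bounded by $C\rho$. In case (L) this holds because the portfolio weights lie in the unit simplex and the cost rate is at most $x$. Put $\mathcal A=\Lc-q^\top\Lambda q\,\partial_x$. Taylor's formula in natural coordinates and (B1) give
\begin{equation}\label{eq:omega}
|\Lc\omega^n|+|\mathcal A\omega^n|\le C_n\,\omega^n\quad\text{on }\Kf_M,\text{ for every }n.
\end{equation}
By \eqref{eq:ito}, the state does not explode, and $\E[\omega^n(\zeta_\tau)]\le C_n\omega^n(\zeta)$ for all stopping times $\tau\le T$.

\emph{Step 3: the loss.} On $\Kf_M$ we have $|\gamma_\vt|\le C\omega\rho\exp(\rho)$. Along the segment from $\zeta$ to $\zeta+\gamma_\vt$, the function $\omega$ is at most $\omega(\zeta)\exp(C\rho)$. By (B1) and (B2), $g$ can thus be differentiated twice in $\vt$ under the integral, and its Hessian is tempered, uniformly on $\Kf_M$. Both $g$ and $D_\vt g$ vanish at the target. Hence $G\le2\kappa V$ for $V=C\omega^{n_1}|\xi|^2$, with $C$ and $n_1$ large. Equivalently,
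\[
G+q\cdot D_\vt V\le0\quad\text{on }\Kf_M .
\]
The same bounds show that $V$ is regular, and that $V$, $|\mathcal AV|$, $|v^0|$ and $\pf$ are at most $C\omega^{n_2}$ on $\Kf_M$, for some $n_2$. From \eqref{eq:ito}, localization and Step~2,
\[
\frac1\eps\E\int_t^TG\,dr\le V(\zeta,\vt)+\E\int_t^T|\mathcal AV|\,dr\le C\omega^{n_2}(\zeta).
\]
The values of $v^0(\zeta_\cdot)$ at stopping times are bounded in $L^2$. So $v^0(\zeta_\cdot)+\int G\,dr$ is a true martingale. The policy is therefore admissible, equality holds in \eqref{eq:running}, and
\[
L^\lambda+\E|U(X_T)|\le C_M\,\omega^{n_2}(\zeta)\quad\text{on }\Kf_M .
\]
Let $\chi=C_M\omega^{n_2}$, where $M$ is the least index with $(\zeta,\vt)\in\Kf_M$. This proves (A2)(a).

\emph{Step 4: the function $\Psi$.} By \eqref{eq:omega}, $\Psi_0=e^{C(T-t)}\omega^{n_2+1}$ satisfies $\Lc\Psi_0(\zeta,\theta^0(\zeta))\le0$ for large $C$. In case (L), the sets $\Kf\cap\{\omega\le n\}$ are compact, and we take $\Psi=\Psi_0$.

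In case (R), take $\Psi=\Psi_0\,H(\xi^\top\Lambda\xi)$, where $H$ is smooth and nondecreasing. Let $H=1$ on $[0,\,1+4\sup|\Lambda|\sup|\theta^0|^2]$. Let $H$ grow so fast that $C_M/H(\xi^\top\Lambda\xi)\to0$ as $|\vt|\to\infty$, uniformly in $\zeta$. This is possible because $\theta^0$ and $\Lambda^{-1}$ are bounded. The factor $H(\xi^\top\Lambda\xi)$ is bounded for bounded $\vt$, so $\Psi$ is regular by (B1). For $|\vt|\le\sup|\theta^0|$ we have $\Psi(\cdot,\vt)=\Psi_0$. Thus (A2)(b) holds.
\end{proof}

\begin{remark}\label{rem:adm}
Under (A1) and B, Condition \eqref{eq:adm} follows from the other admissibility requirements in case (L). The same is true for controls with bounded positions in case (R). Indeed, from time $r$ on, compare $X$ with the frictionless wealth that uses the same weights in case (L), or the same positions in case (R). That wealth dominates $X$. Along it, $v^0$ is a supermartingale, by \eqref{eq:dpe} and the moment bounds from \eqref{eq:omega}.
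\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Exponential Utility with a Diffusive Factor}\label{sec:diffex}

In the model of \cite[Section~8.1]{MMS}, the coefficients are smooth and bounded with bounded derivatives, volatilities are bounded away from zero, and impact is constant. As shown there, $v^0=e^{-\eta x}w^0(t,y)$, where $\eta$ is the risk aversion, and $w^0$ and $\theta^0$ are smooth and bounded with bounded derivatives. So (A1) and B hold in case (R), for every penalty as in (B3). This includes the three penalties discussed in Section~\ref{sec:lit}.

\subsection{Power Utility in Exponential L\'evy Models}

Consider case (L) with $U(x)=x^{1-R}/(1-R)$, where $0<R\ne1$, and $\pf=0$. Let
\[
\frac{dS^i_r}{S^i_{r-}}=\mu^i\,dr+\sigma^i\,dW_r+\int j^i\,\tilde N(dr,dj),
\]
with constant $\mu,\sigma$ and a L\'evy measure $\nu$ on $(-1,\infty)^d$. Assume that $\sigma\sigma^\top+\int jj^\top d\nu$ is positive definite, and that $\rho(j)=\sum_i|\log(1+j^i)|$ satisfies (B1). Bounded log-jumps and Gaussian log-jumps both qualify. Following \cite{GW1,GW2}, let $\Lambda=\diag(s)\bar\Lambda\diag(s)/x$ for a constant positive definite $\bar\Lambda$.

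For portfolio weights $\pi^i=\vt^is^i/x$ in the unit simplex, put
\[
\Gamma(\pi)=\pi\cdot\mu-\frac R2|\sigma^\top\pi|^2+\int\Big(\frac{(1+\pi\cdot j)^{1-R}-1}{1-R}-\pi\cdot j\Big)\nu(dj).
\]
Suppose that the maximizer $\pi_*$ of $\Gamma$ is interior. Then
\[
v^0=e^{(1-R)\Gamma(\pi_*)(T-t)}U(x),\qquad\theta^{0,i}=\frac{\pi_*^ix}{s^i},\qquad g=x\,\partial_xv^0\,\bar g(\pi),\qquad\bar g:=\Gamma(\pi_*)-\Gamma .
\]
Assumptions (A1) and B can be read off from these formulas, so both theorems apply.

Let $\bar\varpi$ be the value of \eqref{eq:varpi} on the simplex, with data $(\bar g,\bar\Lambda)$ in place of $(g,A)$. Let $\bar k$ be the corresponding matrix $k$. Then $\varpi=x\,\partial_xv^0\,\bar\varpi(\pi)$. A jump $j$ moves the weights from $\pi_*$ to $\pi_j$, where $\pi_j^i=\pi_*^i(1+j^i)/(1+\pi_*\cdot j)$. Along $\zeta^0$, the process $x\,\partial_xv^0=(1-R)v^0$ is a martingale. For $t<T$, Theorem~\ref{thm:main} therefore gives
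\[
v^\lambda=v^0-\sqrt\lambda\;x\,\partial_xv^0\,\big(\bar\varpi(\pi)+(T-t)\,\bar a\big)+o(\sqrt\lambda),
\]
where, with $\Pi=\diag(\pi_*)-\pi_*\pi_*^\top$,
\begin{equation}\label{eq:abar}
\bar a=\Tr\big[\bar k\,\Pi\sigma\sigma^\top\Pi\big]+\int(1+\pi_*\cdot j)^{1-R}\,\bar\varpi(\pi_j)\,\nu(dj).
\end{equation}
So rebalancing costs the fraction $\sqrt\lambda\,\bar a$ of wealth per unit of time, in certainty equivalent terms. For $d=1$, $\bar\Lambda=1$ and $\nu=0$, we get $\bar a=\sqrt{R/2}\,|\sigma|^3\pi_*^2(1-\pi_*)^2$, the long-run coefficient found in \cite{GW1}.

\subsection{A Closed-Form Example}\label{sec:closed}

In the previous model, take $d=1$, $R=2$, $\bar\Lambda=1$ and $\sigma=0$. Let jumps of a single size $j\in(-1,0)$ arrive at rate one. Any $\pi_*\in(0,1)$ is obtained for a suitable $\mu$, and
\[
\bar g(\pi)=\frac{j^2(\pi-\pi_*)^2}{(1+\pi_*j)^2(1+\pi j)},\qquad\bar k=\frac{|j|}{(1+\pi_*j)^{3/2}} .
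\]
Write $w(\pi)=\sqrt{(1+\pi j)/(1+\pi_*j)}$. The optimal rate of wealth turnover and the corrector are
\[
\frac{s\,b}{x\sqrt\lambda}=\frac{\bar k\,(\pi_*-\pi)}{\sqrt\lambda\,w(\pi)},\qquad
\bar\varpi(\pi)=\bar k\,(\pi-\pi_*)^2\,\frac{4(w(\pi)+2)}{3(w(\pi)+1)^2}.
\]
The quadratic approximation of $\bar g$ amounts to setting $w=1$. It leads to a linear trading rule. By Theorem~\ref{thm:policy}(ii), that rule is not asymptotically optimal from any initial weight $\pi\ne\pi_*$.

After a crash we have $\pi_j<\pi_*$, and so $w(\pi_j)>1$. The investor should thus rebalance more slowly than the linear rule prescribes. By \eqref{eq:abar}, the quadratic approximation overstates $\bar a$ by the factor
\[
\frac{3(w(\pi_j)+1)^2}{4(w(\pi_j)+2)}>1 .
\]
If $\pi_*=-j\uparrow1$, then $\pi_j\to1/2$ and $w(\pi_j)\to\infty$, so this factor is unbounded.

\end{document}
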